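# Learning in Position-Aware Multinomial Logit Bandits with Unknown Low-Rank Position Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform repeatedly places some of its $N$ products in $K$ positions and observes multinomial logit (MNL) choices. Chen, Dai, Lyu and Zhou (2026) proved regret $\tilde O(\sqrt{NT})$ when the attraction matrix has rank one and its position factor is known, and $\tilde O(\sqrt{KNT})$ for arbitrary matrices. We show that the first rate requires neither rank one nor a known factor. For every unknown attraction matrix of rank at most $d$, our policy has regret $\tilde O(\min\{d^{3/2},\sqrt K\}\sqrt{NT})$. The bound has no burn-in term and no dependence on incoherence, condition numbers or the smallest position effect. A lower bound of $\Omega(\min\{T,\sqrt{dNT}\})$ shows that the policy is minimax optimal, up to logarithmic factors, for every fixed rank. The guarantee is statistical: the policy uses exhaustive search.

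## 1. Introduction

How often a product is chosen depends on where it is shown. In the position-aware MNL model, product $i$ has attraction $\alpha_{ik}$ at position $k$, and the platform must learn these attractions while selling.

Chen et al. (2026) analyze two specifications. In the *multiplicative* model, $\alpha_{ik}=v_i\theta_k$, and their Theorem 1 gives regret $\tilde O(\sqrt{NT})$ if $\theta$ is known. Its leading constant grows as $\theta_{\min}=\min_k\theta_k$ decreases. In the *general* model, all $NK$ attractions are free, and their Theorems 2 and 3 give the rate $\tilde\Theta(\sqrt{KNT})$. They ask whether $\tilde O(\sqrt{NT})$ is possible in the multiplicative model when $\theta$ is unknown.

Their data suggest a broader question. They find that high-tier and low-tier hotels follow different position curves. Two such curves produce a matrix of rank two, with only $O(N)$ parameters, yet the only applicable bound in their paper is that of the general model. We prove that the extra factor $\sqrt K$ can be removed for every bounded rank.

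### 1.1 Our Contributions

**Optimal regret for every fixed rank.** Theorem 1 gives regret $\tilde O(\min\{d^{3/2},\sqrt K\}\sqrt{NT})$ over all matrices of rank at most $d$, with both factors unknown. The case $d=1$ answers the question of Chen et al. For $d\ge2$, the theorem covers products that do not even agree on the order of the positions.

**Matrix completion from inexpensive displays.** A low-rank fit is accurate on most entries, but a display uses at most $K$ entries and may lie entirely among the errors. Moreover, accurate exploration is affordable only on nearly optimal displays. We handle the first difficulty by confining almost all relevant errors to small sets with short descriptions. We handle the second by showing that, after discarding pairs that good displays rarely use, every experiment with bounded loads is inexpensive.

**A lower bound for each rank.** Theorem 2 adapts a standard construction to give $\Omega(\min\{T,\sqrt{dNT}\})$.

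The bounds leave a gap of at most a factor $d$, apart from logarithms. The power of the logarithm is large, and the policy does not run in polynomial time.

### 1.2 Related Literature

**Assortment and positioning under MNL.** Without positions, the minimax regret is $\tilde\Theta(\sqrt{NT})$ (Agrawal et al. 2019, Chen and Wang 2018). Grant and Leslie (2023) study multiplicative position effects with a click objective, and Luo et al. (2025) allow general revenues. Table 1 compares our results with the closest work.

*Table 1. Regret bounds, omitting logarithms and additive terms, for $T\ge KN$.*

| Source | Model | Position effects | Upper | Lower |
|---|---|---|---|---|
| Luo et al. (2025) | Rank one | Known | $\sqrt{KNT}$ | $\sqrt{NT}$ |
| Chen et al. (2026) | Rank one | Known | $\sqrt{NT}/\theta_{\min}$ | $\sqrt{NT}$ |
| Chen et al. (2026) | Rank one | Unknown | $\sqrt{KNT}$ | $\sqrt{NT}$ |
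| Chen et al. (2026) | General | Unknown | $\sqrt{KNT}$ | $\sqrt{KNT}$ |
| This paper | Rank $d$ | Unknown | $\min\{d^{3/2},\sqrt K\}\sqrt{NT}$ | $\sqrt{dNT}$ |

**Low-rank online learning.** Katariya et al. (2017) and Sentenac et al. (2021) obtain gap-dependent bounds for rank-one bandits and rank-one matchings. Tang et al. (2026) apply matrix completion to matchings with low-rank rewards. These works have additive rewards rather than choice feedback. Completing only part of a matrix and abstaining elsewhere is the subject of Hazan et al. (2022).

**Techniques that we borrow.** The epoch estimator is from Agrawal et al. (2019), and charging an experiment by its estimated regret follows Wagenmaker et al. (2021). The potential in Lemma 2 is modeled on exponential demands in hop-constrained expander decompositions (Haeupler et al. 2022). Lemma 3 follows the idea of graph containers (Kleitman and Winston 1982). Its proof uses the leave-one-out leverage argument of Cohen et al. (2015) and volumetric spanners (Hazan et al. 2014, Bhaskara et al. 2023). Lemma 4 uses Occam bounds (Blumer et al. 1987) and the sample-and-cover argument of Lattanzi et al. (2011).

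### 1.3 Notations and Organization

**Notations.** We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $x\wedge y=\min\{x,y\}$. Products and positions are the vertices of a complete bipartite graph with edge set $[N]\times[K]$. For a matrix $z$, an edge set $M$ and a vertex $v$, put $z(M)=\sum_{e\in M}z_e$ and $z(v)=\sum_{e\ni v}z_e$. Throughout,
$$
L=\lceil C_0\ln(2NT)\rceil,\qquad \bar d=\min\{d^3,K\},\qquad \kappa=d^2L^5,
$$
where $C_0$ is a sufficiently large absolute constant. The notation $\tilde O$ hides absolute constants and absolute powers of $L$. An event is *negligible* if its probability given the past is $O(e^{-L})$.

**Organization.** Section 2 defines the model, Section 3 gives the policy and the theorems, and Section 4 concludes. All proofs are in the supplementary materials.

## 2. Problem Formulation

Let $K\le N$. A display is a possibly empty matching $M\subseteq[N]\times[K]$. When shown $M$, a customer buys product $i$ with probability $\alpha_{ik}/(1+\alpha(M))$ if $(i,k)\in M$, and buys nothing with probability $1/(1+\alpha(M))$. Revenues $r_i\in[0,1]$ are known. Define
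$$
R(M)=\frac{\sum_{(i,k)\in M}r_i\alpha_{ik}}{1+\alpha(M)},\qquad R^\star=\max_M R(M).
$$
A policy $\pi$ chooses $M_t$ from past observations and its own randomness. Its regret is
$$
\mathrm{Regret}(T,\pi)=\mathbb E\sum_{t=1}^T\big(R^\star-R(M_t)\big).
$$

### 2.1 Low-Rank Position Effects Model

We assume only that $\alpha\in[0,1]^{N\times K}$ has rank at most $d$, where $d\in[K]$ is known. The multiplicative model has $d=1$ and the general model has $d=K$. The class also contains $\alpha_{ik}=v_i\theta_{j(i),k}$, where each product follows one of $d$ unknown curves and the assignment $j(\cdot)$ is unknown.

## 3. Algorithm Design and Regret Analysis for Low-Rank Effects

Our policy maintains an upper bound $u$ on $R^\star$. In each stage it either lowers $u$ by $\varepsilon$ or finds a *witness*, which is a display with revenue at least $u-3\varepsilon$.

**Certificates.** Let $w^u_{ik}=(r_i-u)_+\alpha_{ik}$. This matrix has rank at most $d$. Let $M_u$ be $M$ without the products that have $r_i\le u$. Then
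$$
C_u(M):=u-w^u(M)=(1+\alpha(M_u))\,(u-R(M_u)).\tag{1}
$$
A matrix $g\in[0,1]^{N\times K}$ is a *certificate* at level $u$ if $c(M):=u-g(M)$ satisfies
$$
|c(M)-C_u(M)|\le c(M)/2\quad\text{for all }M.\tag{2}
$$

Within a stage, write $u'=u-\varepsilon$ and $w=w^{u'}$. An *epoch for $M$* offers $M_{u'}$ until a customer buys nothing. Its *charge* is $c(M)$.

**Algorithm 1 (Low-Rank Level Descent).** Start with $u=1$, $g=0$ and $\varepsilon=1$, and repeat the following stage.

1. If some $M$ has $c(M)\le\varepsilon$, take $M_u$ as the witness and go to step 5.
2. Run Estimate (Algorithm 3). If an epoch for some $M$ lasts more than $Lc(M)/\varepsilon$ rounds, interrupt it, take $M_{u'}$ as the witness and go to step 5.
3. If Estimate returns a matching $M$, or returns a matrix $g'$ with $u'-g'(M)<c(M)/10$ for some $M$, take $M_{u'}$ as the witness and go to step 5.
4. Replace $(u,g)$ by $(u',g')$ and start a new stage.
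5. If $\varepsilon\le\sqrt{\bar dN/T}$, offer the witness in all remaining rounds. Otherwise halve $\varepsilon$ and start a new stage.

If an instruction cannot be carried out, or a loop exceeds the bound proved for it below, the policy offers the empty display from then on.

### 3.1 Estimation Subroutine

Assume that $c(M)\ge\varepsilon$ for all $M$, as step 1 ensures. Note also that $\varepsilon\ge1/(2T)$. The subroutine works at an accuracy $\Delta\in[\varepsilon/(600K),1/2]$ and with a cap $V\ge10\Delta$ on the entries. Put
$$
\lambda=\Delta L^6,\qquad s=\varepsilon/\lambda\le K,\qquad n_0=10^4LV/\Delta^2.
$$

**Queries.** Each epoch for $M$ gives one observation of each $(i,k)\in M$, namely $(r_i-u')_+$ times the number of purchases of $i$. A *query* of edge $e$ with *weight* $q\in[1,L\kappa]$ averages $\lceil qn_0\rceil$ observations of $e$. Its *answer* is the minimum of this average and $V$. Its *tolerance* is $\eta=\Delta/(10\sqrt q)$.

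Let $\Lambda=[-1,1]\cap e^{-L/2}\mathbb Z$, so that $|\Lambda|\le e^L$. A *grid matrix* has entries $\langle x_i,y_k\rangle$ with $x_i,y_k\in\Lambda^d$.

**Lemma 1 (Query accuracy).** *There is a grid matrix $\tilde w$ with $\max_e|\tilde w_e-w_e|\le\eta/2$ for every tolerance $\eta$ above. Outside a negligible event, the answer to a query of $e$ is within its tolerance of $\tilde w_e\wedge V$.*

**The price of a batch.** Queries are issued in *batches* fixed in advance. The *load* of a vertex is the total weight of the queries at that vertex. We execute a batch with a list of epochs of least total charge that supplies all the required observations.

**Lemma 2 (Pricing).** *Given budgets $\omega_v\ge0$, there is an edge set $B$, depending only on $(u,g,\lambda,\omega)$, with the following properties.*

*(i) $|M\cap B|\le3c(M)/\lambda$ for every matching $M$.*

*(ii) Every batch that avoids $B$ and has loads at most $\omega_v$ has total charge at most*
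$$
1+2n_0\min\Big\{\lambda L\sum_v\omega_v,\ \max_v\omega_v\Big\}.
$$

**Probes.** A *probe* of $e$ with grade $j\in\{0,1,2\}$ and intensity $p\in(0,1]$ draws a fresh uniform variable $\xi\in(0,1)$. If $\xi\le p$, it queries $e$ with weight $q=\min\{p/\xi,100^j\kappa\}$. It *flags* a matrix $f$ if it makes this query and the answer differs from $f_e\wedge V$ by more than $2\eta$. Probes measure the truncated squared losses
$$
\psi_j(x)=\min\{1,x^2/\Delta^2\}\,\mathbf 1\{x^2\ge\Delta^2/(100^j\kappa)\},\qquad j=0,1,2,3.
$$

**Containers.** Let $H$ be a bipartite graph whose two sides are called rows and columns, with row degrees at most $a$. Write $\Gamma(v)$ for the neighbors of $v$ in $H$. For an integer $\phi\ge1$, a *fingerprint* is a list $(i_j,\zeta_j)_{j\le\phi}$ of rows $i_j$ and vectors $\zeta_j\in\Lambda^{2d}$.

For a column $k$, let $J_k$ consist of the first $\kappa$ indices $j$ with $i_j\in\Gamma(k)$, or of all such indices if there are fewer. With $\inf\emptyset=\infty$, define
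$$
\ell_k(x)=1\wedge\inf\Big\{\|\gamma\|_2^2:\ x=\sum_{j\in J_k}\gamma_j\zeta_j\Big\},\qquad
Z_i=\Big\{x\in\Lambda^{2d}:\ \sum_{k\in\Gamma(i)}\ell_k(x)\le\frac{80da}{\kappa}\Big\}.
$$
By Lemma EC.2, we can choose by a fixed rule a set $S_i\subseteq Z_i$ with $|S_i|\le4d$ and $xx^\top\preceq\sum_{z\in S_i}zz^\top$ for all $x\in Z_i$. The *container* of the fingerprint is
$$
\Big\{(i,k)\in H:\ \sum_{z\in S_i}\ell_k(z)\ge1\Big\}.
$$

For a nonempty $X\subseteq H$, let $\nu$ be the law of the row of a uniformly random edge of $X$, and put
$$
t_k=\nu(\Gamma(k))/\kappa+1/\phi.\tag{3}
$$
The next lemma says that large entries of a low-rank matrix fit into a container if their columns are otherwise small.

**Lemma 3 (Containers).** *Suppose $H$ has at most $\phi a/\kappa$ columns. Every container has at most $320d^2a/\kappa$ edges in each row. Moreover, let $E_{ik}=\langle x_i,y_k\rangle$ with $x_i\in\Lambda^{2d}$, and suppose every edge $(i,k)$ of a set $X'\subseteq X$ satisfies*
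$$
|E_{ik}|\ge2\Delta,\qquad \sum_{i'\in\Gamma(k)}\nu(i')\psi_0(E_{i'k})\le t_k/20.
$$
*Then some container includes all but at most $|X|/5$ edges of $X'$.*

**Reducing the unresolved graph.** Algorithm 2 acts on a graph $G$ of unresolved edges through a working subgraph $H$. An edge leaves both graphs when it is *settled* at a value, *abandoned*, or *deferred* to a higher cap. A *postponed* edge leaves $H$ but stays in $G$.

**Algorithm 2 (Reduce).**

1. *Select.* Put $h=2|G|$. Round the degrees in $G$ up to powers of two, group the edges by the rounded degrees of their product and position, and let $H$ be a largest group. Let $a\le b$ be its two rounded degrees. Call its vertices on the side of $a$ rows and the others columns, and let $D_v\in\{a,b\}$ be the rounded degree of $v$. Set
$$
\phi=\Big\lceil\frac{\kappa h}{ab}\Big\rceil,\qquad
\rho=\begin{cases}d\phi L^{10}/s,&d^3\le K,\\ 1,&d^3>K,\end{cases}\qquad
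\omega_v=3L\rho D_v,
$$
with $\omega_v=0$ outside $H$. If $h/b\le s$, abandon $H$ and stop. Otherwise abandon $H\cap B$, where $B$ is given by Lemma 2.
2. *Fit.* If $\rho\ge1$, query every edge of $H$ with weight 1 and let $f$ be the answers. Otherwise probe every edge of $H$ with grade 2 and intensity $\rho$, and choose a grid matrix $f$ that no probe flags.
3. *Cap.* Consider the queried edges with $f_e>V/2$. If they contain a matching of size at least $4/V$, return it. Otherwise take a minimum vertex cover $Z$ of them. Defer the edges of $H$ that meet $Z$, and postpone the remaining edges with $f_e>V/2$. If $\rho\ge1$, settle the rest of $H$ at $f$ and stop.
4. *Screen.* Probe every edge of $H$ with grade 1 and intensity $\rho$. Postpone all edges at vertices $v$ with more than $dL^5D_v/a$ flags. Neighborhoods and containers below refer to the resulting graph $H$.
5. *Sample.* Query each edge of $H$ with weight 1, independently with probability $\rho$. Let $X$ be the set of edges whose answer differs from $f_e$ by more than $3\Delta$.
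6. *Filter.* While $|X|>\phi L^2$, compute $\nu$ and $t_k$ from $X$ and do the following.
   - For an ordered pair $(e,e')\in X^2$, let $i$ be the row of $e$ and $k$ the column of $e'$. Put $p(e,e')=L^2/(|X|t_k)$ if $(i,k)\in H$, and $p(e,e')=0$ otherwise. Call the row of $e$ *usable* if $\sum_{e'}p(e,e')\le10L^2\kappa$.
   - For each pair with $i$ usable and $p(e,e')>0$, probe $(i,k)$ with grade 0 and intensity $p(e,e')$. *Discard* $e'$ from $X$ if the pairs $(\cdot,e')$ produce at least $2L$ flags.
   - Choose a container that includes the most remaining edges of $X$, and delete those edges from $X$.
7. *Settle.* Postpone the edges of all chosen containers, and settle the rest of $H$ at $f$.

**Lemma 4 (Reduction).** *Suppose $G$ has a vertex cover of size at most $m$. Outside negligible events, Reduce either returns a matching with $w(M)\ge1$ or achieves all of the following.*

*(i) At least $|G|/L^2$ edges leave $G$.*

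*(ii) Fewer than $4/V$ vertices cover the deferred edges.*

*(iii) Each matching $M$ has at most $4c(M)/\lambda$ edges that are abandoned or are settled more than $5\Delta$ away from $w$.*

*In both cases it issues at most $L$ batches, each avoiding $B$ and with loads at most $\omega_v$. With $W=6\bar dL^{18}N/s$, the budgets satisfy $\max_v\omega_v\le W$ and $\sum_v\omega_v\le2L^2mW$.*

**Algorithm 3 (Estimate).** Put $g^0=0$ and $J=\lceil\log_2(300K/\varepsilon)\rceil$. For $j=1,\dots,J$:

1. Set $\Delta=\Delta_j=2^{-j}$, $V=\max\{10\Delta,1/K\}$ and $G=[N]\times[K]$.
2. Call Reduce until $G$ is empty. Then let $G$ be the edges deferred by these calls and double $V$. Repeat until no edge is deferred. If any call returns a matching, return it.
3. Let $f^j_e$ be the settled value of $e$, or 0 if $e$ was abandoned. Let $g^j_e$ be the point of $[g^{j-1}_e-15\Delta,\ g^{j-1}_e+15\Delta]$ nearest to $f^j_e$.

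Return the matrix $g'$ obtained by clipping $g^J$ to $[0,1]$.

**Proposition 1.** *Outside negligible events, Estimate has total charge $\tilde O(\bar dN/\varepsilon)$. It returns either a matching with $w(M)\ge1$ or a matrix $g'$ with*
$$
\sum_{e\in M}|g'_e-w_e|\le c(M)/20\quad\text{for every matching }M.
$$

### 3.2 Regret Analysis

**Theorem 1.** *There is an absolute constant $C$ such that, for all $1\le d\le K\le N$, all $T\ge1$, all revenues in $[0,1]$ and all $\alpha\in[0,1]^{N\times K}$ of rank at most $d$, Algorithm 1 satisfies*
$$
\mathrm{Regret}(T,\pi)\le C\min\{d^{3/2},\sqrt K\}\,\sqrt{NT}\,\ln^C(3NT).
$$

The dependence on $N$ and $T$ cannot be improved, and some dependence on $d$ is necessary.

**Theorem 2.** *Let $1\le d\le K\le N$ and $N\ge2$. For every policy and every $T$, some instance of rank at most $d$ has regret at least $10^{-3}\min\{T,\sqrt{dNT}\}$.*

For each fixed $d$, the minimax regret is therefore $\tilde\Theta(\min\{T,\sqrt{NT}\})$, uniformly in $K$. Up to logarithmic factors, learning a bounded number of position curves costs no more than learning an assortment without positions.

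## 4. Conclusion

The rate $\tilde O(\sqrt{NT})$ for position-aware MNL bandits holds for all unknown attraction matrices of bounded rank. Two questions remain. The first is the correct power of $d$, which lies between $1/2$ and $3/2$. The second is whether the searches over fits and containers can be replaced by efficient procedures.

---

# Supplementary Materials

## EC.1 Technical Lemmas

**Lemma EC.1 (Chernoff bounds).** *Let $S$ be a sum of independent $[0,1]$-valued variables, with mean $\mu$. For $x\ge0$, each of the events $S\ge2\mu+x$ and $S\le\mu/2-x$ has probability at most $e^{-x}$.*

*Proof.* Convexity gives $\mathbb Ee^{S}\le e^{(e-1)\mu}$ and $\mathbb Ee^{-S}\le e^{-(1-1/e)\mu}$. Apply Markov's inequality. ∎

Unless stated otherwise, we use this lemma with $x=L$.

**Lemma EC.2 (Volumetric spanners; cf. Bhaskara et al. 2023).** *Every finite $Z\subset\mathbb R^n$ has a subset $S$ with $|S|\le2n$ and $xx^\top\preceq\sum_{z\in S}zz^\top$ for all $x\in Z$.*

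*Proof.* We may assume that $Z$ spans $\mathbb R^n$ and $|Z|>2n$. Choose $S$ of size $2n$ to maximize $\det A$, where $A=\sum_{z\in S}zz^\top$. Let $x\in Z\setminus S$. Adding $xx^\top$ multiplies the determinant by $1+x^\top A^{-1}x$.

The numbers $z^\top(A+xx^\top)^{-1}z$ for $z\in S$ sum to at most $n$, so one of them is at most $1/2$. Removing that $z$ keeps at least half of the determinant. Maximality gives $x^\top A^{-1}x\le1$, which is the claim. ∎

## EC.2 Proofs Omitted in Section 3

### EC.2.1 Proof of Lemma 1

Choose a basis of maximum volume among the rows of $w$. By Cramer's rule, every row has coefficients in $[-1,1]$ in this basis. Hence $w_{ik}=\langle x_i,y_k\rangle$ with $x_i,y_k\in[-1,1]^d$. Rounding the factors to $\Lambda$ changes each entry by at most $2de^{-L/2}$. For large $C_0$ this is at most $\eta/2$, because $\eta\ge\Delta/(10dL^3)$ and $\Delta\ge1/(1200KT)$.

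Fix $e=(i,k)$ and put $\gamma=(r_i-u')_+$. An observation $Y$ of $e$ is $\gamma$ times a geometric variable of mean $\alpha_e$, whatever else is displayed. Observations from different epochs of a batch are independent given the past.

For $|t|\le1/4$ we have $\mathbb Ee^{tY}=1/(1-x)$, where $x=\alpha_e(e^{t\gamma}-1)$. Here $x\le tw_e+t^2w_e$ and $|x|\le\frac54|t|w_e$. Since $-\ln(1-x)\le x+x^2$ for $|x|\le1/2$,
$$
\ln\mathbb Ee^{t(Y-w_e)}\le3t^2w_e.
$$
A query averages at least $100LV/\eta^2$ observations. Taking $t=\pm\eta/(24V)$ shows that, with probability at least $1-2e^{-L}$, the average $\bar Y$ satisfies
$$
|\bar Y-w_e|\le\frac{\eta w_e}{8V}+\frac\eta4.
$$
If $w_e\le2V$, the right side is at most $\eta/2$. If $w_e>2V$, then $\bar Y\ge V$. In both cases $|\bar Y\wedge V-w_e\wedge V|\le\eta/2$, and the rounding bound completes the proof. ∎

### EC.2.2 Proof of Lemma 2

**Step I: scheduling by linear programming.** Let $z_e$ be the number of observations of $e$ that the batch requires, so $z(v)\le2n_0\omega_v$. Consider
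$$
P=\min\Big\{u\tau-\sum_eg_ey_e:\ y\ge z,\ \tau\ge0,\ y(v)\le\tau\text{ for all }v\Big\}.
$$
Rounding an optimal $\tau$ up costs at most 1. For integer $\tau$, total unimodularity gives an integer optimal $y$. By König's edge-coloring theorem, this $y$ is a sum of $\tau$ matchings. The batch therefore has charge at most $P+1$. The choice $y=z$ shows that $P\le2n_0\max_v\omega_v$.

Let $\mathcal B$ be the set of vertex weights $\beta\ge0$ such that $\sum_v\beta_v\le u$ and $\sigma^\beta_{ik}:=\beta_i+\beta_k-g_{ik}\ge0$ on all edges. Since $g(M)\le u$ for all $M$, matching duality shows that $\mathcal B$ is nonempty. Linear programming duality and the definition of $\mathcal B$ give
$$
P=\max_{\beta\in\mathcal B}\sum_ez_e\sigma^\beta_e,\qquad \sigma^\beta(M)\le c(M).\tag{4}
$$

**Step II: one pseudometric for all dual solutions.** Fix $\beta^0\in\mathcal B$. For $\beta\in\mathcal B$, put $\pi_v=\beta_v-\beta^0_v$ on products and $\pi_v=\beta^0_v-\beta_v$ on positions. Define the pseudometric $\delta^\beta(v,v')=|\pi_v-\pi_{v'}|/\lambda$. On each edge,
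$$
\lambda\delta^\beta(e)=|\sigma^\beta_e-\sigma^{\beta^0}_e|.\tag{5}
$$
Let $\delta$ minimize $\sum_v\omega_v\ln\sum_{v'}e^{-\delta(v,v')}$ over the compact set $\mathrm{conv}\{\delta^\beta:\beta\in\mathcal B\}$. Let $P_v$ be the distribution on vertices proportional to $e^{-\delta(v,\cdot)}$, and put $\mu^\beta_v=\mathbb E_{P_v}\delta^\beta(v,\cdot)$. For every $\beta\in\mathcal B$,
$$
\sum_v\omega_v\mu^\beta_v\le\sum_v\omega_v\mathbb E_{P_v}\delta(v,\cdot)\le\ln(2N)\sum_v\omega_v.\tag{6}
$$
The first inequality is first-order optimality. For the second, the entropy of $P_v$ is at most $\ln(2N)$. It equals $\mathbb E_{P_v}\delta(v,\cdot)$ plus the logarithm of a normalizer that is at least 1.

**Step III: the discarded set.** Define
$$
B=\{e:\ \sigma^{\beta^0}_e>\lambda\text{ or }\delta(e)>1\}.
$$
By (4) and (5), $\sum_{e\in M}\delta(e)\le2c(M)/\lambda$. Together with $\sigma^{\beta^0}(M)\le c(M)$, this proves (i).

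If $(i,k)\notin B$, the triangle inequality gives $P_i\le e^2P_k$ pointwise. Hence
$$
\delta^\beta(i,k)\le\mathbb E_{P_i}\big[\delta^\beta(i,\cdot)+\delta^\beta(k,\cdot)\big]\le8(\mu^\beta_i+\mu^\beta_k).
$$
By (5), $\sigma^\beta_{ik}\le\lambda(1+8\mu^\beta_i+8\mu^\beta_k)$. Now (4) and (6) yield
$$
P\le2n_0\lambda\big(1+8\ln(2N)\big)\sum_v\omega_v\le2n_0\lambda L\sum_v\omega_v,
$$
which proves (ii). ∎

### EC.2.3 Proof of Lemma 3

In row $i$, the sum of $\ell_k(z)$ over $k\in\Gamma(i)$ and $z\in S_i$ is at most $4d\cdot80da/\kappa$. This proves the size bound.

Draw $i_1,\dots,i_\phi$ independently from $\nu$ and put $\zeta_j=x_{i_j}$. Independently, draw $(i_0,k_0)$ uniformly from $X$. It suffices to show that, with probability at most $1/5$, this edge belongs to $X'$ and lies outside the container.

**Step I: the fingerprint is small on column $k_0$.** Let $\tau_k$ count the indices $j\le\phi$ for which fewer than $\kappa$ of $i_1,\dots,i_{j-1}$ lie in $\Gamma(k)$. This condition is independent of $i_j$. Hence, for every function $F$ on rows,
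$$
\mathbb E\sum_{j\in J_k}F(i_j)=\mathbb E[\tau_k]\sum_{i\in\Gamma(k)}\nu(i)F(i).
$$
Taking $F=1$ gives $\mathbb E[\tau_k]\nu(\Gamma(k))\le\kappa$. Since $\tau_k\le\phi$, we obtain $t_k\mathbb E[\tau_k]\le2$.

For every column $k$ of $X'$, it follows that $\mathbb E\sum_{j\in J_k}\psi_0(E_{i_jk})\le1/10$. Suppose this sum is less than 1. Then each term satisfies $E_{i_jk}^2/\Delta^2\le\psi_0(E_{i_jk})+1/\kappa$, so
$$
\sum_{j\in J_k}E_{i_jk}^2<2\Delta^2.\tag{7}
$$
Thus, with probability at most $1/10$, we have $(i_0,k_0)\in X'$ and (7) fails for $k_0$.

**Step II: the vector $x_{i_0}$ belongs to $Z_{i_0}$.** Stack any $n+1$ vectors of $\mathbb R^{2d}$ as the rows of a matrix $A$, and let $\Pi$ be the orthogonal projection onto its column space. If $\Pi_{jj}<1$, the identity $\Pi A=A$ writes row $j$ as a combination of the others with squared coefficient norm $\Pi_{jj}/(1-\Pi_{jj})$. In all cases, the least squared coefficient norm, truncated at 1, is at most $2\Pi_{jj}$. These bounds sum to at most $4d$.

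Condition on which of $i_0,\dots,i_\phi$ lie in $\Gamma(k)$. Those that do are exchangeable, so
$$
\mathbb E\big[\mathbf 1\{i_0\in\Gamma(k)\}\ell_k(x_{i_0})\big]\le4d\,\nu(\Gamma(k))\,\mathbb E\frac1{|J_k|+1}\le4d\,t_k.
$$
The last step uses $|J_k|=\kappa\wedge\mathrm{Bin}(\phi,\nu(\Gamma(k)))$ and $p\,\mathbb E[1/(\mathrm{Bin}(\phi,p)+1)]\le1/\phi$.

The bounds on row degrees and on the number of columns give $\sum_kt_k\le2a/\kappa$. By Markov's inequality, $x_{i_0}\notin Z_{i_0}$ with probability at most $1/10$.

**Step III: membership in the container.** Suppose that (7) holds for $k_0$, that $x_{i_0}\in Z_{i_0}$, and that $(i_0,k_0)$ is outside the container. Then $\ell_{k_0}(z)<1$ for each $z\in S_{i_0}$, and Cauchy–Schwarz gives $\langle z,y_{k_0}\rangle^2\le2\Delta^2\ell_{k_0}(z)$. Therefore
$$
E_{i_0k_0}^2\le\sum_{z\in S_{i_0}}\langle z,y_{k_0}\rangle^2<2\Delta^2,
$$
so $(i_0,k_0)\notin X'$. ∎

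### EC.2.4 Proof of Lemma 4

We work on the event that all answers are accurate as in Lemma 1. Each concentration bound below concerns only the fresh sampling variables of a batch, which are independent given the past. Edges are written as (row, column). This causes no conflict, since the definition of a grid matrix is symmetric in the two sides.

For any matrix $f$, put $E^f_e=\tilde w_e\wedge V-f_e\wedge V$. A probe of grade $j$ and intensity $p$ satisfies
$$
\xi\le p\,\psi_j(E^f_e)\ \Longrightarrow\ \text{it flags }f\ \Longrightarrow\ \xi\le100p\,\psi_{j+1}(E^f_e).\tag{8}
$$
Indeed, the left condition gives $q\ge1/\psi_j(E^f_e)$, so $\eta\le|E^f_e|/10$ and the probe flags $f$. Conversely, a flag forces $|E^f_e|>\eta$, and then $\psi_{j+1}(E^f_e)\ge1/(100q)\ge\xi/(100p)$.

**Step I: the selected graph.** There are at most $L^2/4$ groups, so initially $|H|\ge2h/L^2$. The graph $H$ has at most $h/a$ rows and $h/b$ columns. From $|H|\le\min\{aN,\ bm,\ h^2/(ab)\}$ we obtain
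$$
h/a\le L^2N,\qquad h/b\le L^2m,\qquad h/(ab)\ge L^{-2}.
$$
In particular, $\phi\le2\kappa h/(ab)$. This gives $3L\rho b\le W$ when $d^3\le K$. When $d^3>K$, the same inequality follows from $b\le2N$ and $s\le K$. Also $\sum_v\omega_v\le6L\rho h\le2L^2mW$, which proves the budget bounds.

If $h/b\le s$, a matching has at most $s\le c(M)/\lambda$ edges in $H$, and the lemma follows. Assume from now on that $h/b>s$.

A queried edge with $f_e>V/2$ has $w_e\ge V/2-4\eta\ge V/4$. A returned matching therefore has $w(M)\ge1$. If none is returned, König's theorem gives $|Z|<4/V$, which proves (ii).

If $\rho\ge1$, all of $H$ leaves $G$, and the single batch has loads at most $D_v\le\omega_v$. Every settled edge has an answer of at most $V/2$, so the cap is inactive and the error is less than $\Delta$. Lemma 2(i) then gives (iii). Assume from now on that $\rho<1$. In this case $d^3\le K$ and
$$
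\rho a\ge d\kappa L^{10}.\tag{9}
$$

**Step II: fitting and screening.** A fit exists because no probe flags $\tilde w$. Restricted to the at most $2h/a$ vertices of $H$, there are at most $\exp(4dLh/a)$ pairs consisting of a grid matrix $f$ and a vertex set $Z$.

Put $A=5dLh/a$ and fix such a pair. If $\sum_{e\in H}\psi_2(E^f_e)>A/\rho$, then with probability at least $1-e^{-A}$ some probe meets the left condition of (8). If more than $A/\rho$ edges have $f_e>V/2$ and avoid $Z$, then with probability at least $1-e^{-A}$ one of them is queried. Neither happens for the chosen pair. By a union bound, outside a negligible event,
$$
\sum_{e\in H}\psi_2(E^f_e)\le A/\rho,
$$
and the Cap step postpones at most $A/\rho\le h/L^3$ edges.

Put $E=\tilde w-f$, which has the form required in Lemma 3. On the remaining edges $f_e\le V/2$, so $E^f_e=E_e$ unless both are at least $5\Delta$. We may therefore replace $E^f$ by $E$ in all losses and thresholds below.

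By (8) and Lemma EC.1, the Screen step produces at most $200A+L\le201A$ flags. Each flag is counted at two vertices. The number of edges postponed is thus at most $402Aa/(dL^5)\le h/L^3$. By the lower tail bound, every surviving vertex satisfies
$$
\sum_{e\in H:\,e\ni v}\psi_1(E_e)\le\frac{4dL^5D_v}{a\rho}.\tag{10}
$$
Every edge of $X$ has $|E_e|>2\Delta$, and hence $\psi_1(E_e)=1$. By (10) and the upper tail bound, the degree of $v$ in $X$ is at most $9dL^5D_v/a$.

**Step III: filtering.** Consider one pass of the loop. All intensities are at most 1, because $t_k\ge1/\phi$. For each $e'$ with column $k$,
$$
\sum_ep(e,e')=L^2\nu(\Gamma(k))/t_k\le L^2\kappa.
$$
Hence at most $|X|/10$ edges of $X$ have unusable rows.

For each $e'$ with column $k$, (8) and Lemma EC.1 give two implications outside negligible events.

- If $\sum_{i\in\Gamma(k)\text{ usable}}\nu(i)\psi_0(E_{ik})>t_k/20$, there are at least $L^2/40-L\ge2L$ flags, so $e'$ is discarded.
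- If $e'$ is discarded, then $2L<200(L^2/t_k)\sum_{i\in\Gamma(k)}\nu(i)\psi_1(E_{ik})+L$, so
$$
\sum_{i\in\Gamma(k)}\nu(i)\psi_1(E_{ik})>\frac1{200L\phi}.\tag{11}
$$

Apply Lemma 3 to $E$ with its unusable rows set to zero, taking $X'$ to be the undiscarded edges with usable rows. The first implication verifies its hypothesis. The pass therefore leaves at most $3|X|/10$ edges, and there are at most $L-3$ passes.

The chosen containers have at most $L(h/a)\cdot320d^2a/\kappa\le h/L^3$ edges in total. Altogether at most $3h/L^3$ edges are postponed. Since $H$ began with at least $2h/L^2$ edges, (i) follows.

We next bound the loads. In a pass, the total intensity at $v$ is at most $(9dL^5D_v/a)\cdot10L^2\kappa$, which is at most $\rho D_v$ by (9). The total intensity or sampling probability in each of the first three batches obeys the same bound. A probe of intensity $p$ has weight at most $L\kappa$ and expected weight at most $p(1+\ln(10^4\kappa))\le pL$. By Lemma EC.1 and (9), each load is at most $2L\rho D_v+L^2\kappa\le\omega_v$.

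**Step IV: errors among the settled edges.** For a list $I$ of rows of $H$, with repetitions allowed, define
$$
Q(I)=\Big\{k:\ \sum_{i\in I}\mathbf 1\{i\in\Gamma(k)\}\psi_1(E_{ik})\ge1\Big\}.
$$
For a given pass, draw $\phi L^3$ rows independently from its distribution $\nu$. For each column satisfying (11), the sum above has mean at least $L^2/200$. It is therefore at least 1 with probability at least $1-e^{-L}$. Since $Ne^{-L}<1$, some list works for all of these columns.

Concatenating over the passes gives a list $I$ of at most $\phi L^4$ rows such that $Q(I)$ contains the column of every discarded edge. This list is used only in the analysis. By (10),
$$
|Q(I)|\le4d\phi L^9/\rho.\tag{12}
$$

Call a *description* any list of at most $L$ fingerprints together with a list $I$ of at most $\phi L^4$ rows. There are at most $\exp(2d\phi L^5)$ descriptions. Each determines a set $F$, consisting of the edges of $H$ with $|E_e|>4\Delta$ that lie in none of its containers and in no column of $Q(I)$.

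All these sets are fixed before the Sample step. By Lemma EC.1 and a union bound, outside a negligible event every such $F$ has at least
$$
\rho|F|/2-2d\phi L^5-L
$$
sampled edges.

Now take the description formed by the chosen containers and the list $I$ constructed above. A sampled edge of its set $F$ enters $X$ and is never discarded or deleted. There are at most $\phi L^2$ such edges, so $|F|\le8d\phi L^5/\rho$.

Every settled edge with $|f_e-w_e|>5\Delta$ lies in $F$ or in a column of $Q(I)$. By (12), a matching $M$ contains at most
$$
|F|+|Q(I)|\le d\phi L^{10}/\rho=s\le c(M)/\lambda
$$
of these edges. Adding the abandoned edges through Lemma 2(i) proves (iii). ∎

### EC.2.5 Proof of Proposition 1

**Step I: the number of calls.** There are $J\le L$ accuracies. By Lemma 4(i), each cap requires at most $L^3$ calls. Once $V>4$, no edge is deferred, since a queried edge with $f_e>V/2$ would have $w_e\ge V/4>1$. Each accuracy therefore uses at most $L$ caps and $L^4$ calls. There are at most $L^6$ batches in total.

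**Step II: the charge.** Note that $W=\tilde O(\bar dN\Delta/\varepsilon)$. If the first cap is $V=10\Delta$, Lemma 2 bounds the charge of each batch at that cap by
$$
1+2n_0W=\tilde O(\bar dN/\varepsilon).
$$
In every other case, $G$ has a vertex cover of size $m\le8L^3/V$. For a first cap $V=1/K$, take all positions. For later caps, apply Lemma 4(ii) to the calls at cap $V/2$. Lemma 2 then bounds the charge of a batch by
$$
1+4n_0\lambda L^3mW=1+\tilde O\Big(\frac V{\Delta^2}\cdot\Delta\cdot m\cdot\frac{\bar dN\Delta}\varepsilon\Big)=\tilde O(\bar dN/\varepsilon).
$$

**Step III: the error.** Suppose that no matching is returned, and let $B_j=\{e:|f^j_e-w_e|>5\Delta_j\}$. Lemma 4(iii) gives
$$
|M\cap B_j|\le\frac{4c(M)}{\Delta_jL^2}.
$$
Initially $|g^0_e-w_e|\le1\le10\Delta_1$. By induction, if $e\notin B_1\cup\dots\cup B_j$, then $g^j_e=f^j_e$. If $e$ first appears in $B_j$, its final error is at most $10\Delta_j+\sum_{l\ge j}15\Delta_l\le40\Delta_j$. Clipping does not increase errors. Hence
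$$
\sum_{e\in M}|g'_e-w_e|\le5K\Delta_J+\sum_{j=1}^J40\Delta_j|M\cap B_j|\le\frac\varepsilon{60}+\frac{160c(M)}L\le\frac{c(M)}{20}.\qquad∎
$$

### EC.2.6 Proof of Theorem 1

We analyze the stages as if customers kept arriving after round $T$. This can only increase the regret. An interrupted call to Estimate is an initial segment of a complete call, so it obeys the same charge bound.

**Step I: the good event.** The length of an epoch for $M$ is geometric with mean $1+\alpha(M_{u'})$. The event that it exceeds $L$ times its mean is negligible, and we add it to the events excluded above.

Every epoch has charge at least $\varepsilon$. Until the first excluded event occurs, Proposition 1 and the stage count in Step III therefore bound the total number of epochs, queries and excluded events by $(2NTL)^{C_1}$. The absolute constant $C_1$ does not depend on $C_0$. For large $C_0$, the probability that any excluded event occurs is at most $1/T$, which contributes at most 1 to the regret. Assume that none occurs.

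**Step II: certificates and witnesses.** Condition (2) holds initially, because $w^1=0$. When $(u,g)$ is updated, Proposition 1 gives
$$
|u'-g'(M)-C_{u'}(M)|\le c(M)/20\le(u'-g'(M))/2,
$$
so (2) is preserved. It implies $\sum_{(i,k)\in M}(r_i-u)\alpha_{ik}\le w^u(M)\le u$ for all $M$. Thus $R^\star\le u$ throughout.

Whenever Estimate runs, $u=c(\emptyset)>\varepsilon$, so $u'>0$. Moreover,
$$
0\le C_u(M)-C_{u'}(M)\le\varepsilon(1+\alpha(M_{u'})).\tag{13}
$$
We check that each of the four kinds of witness has revenue at least $u-3\varepsilon$.

- If $c(M)\le\varepsilon$, then (1) and (2) give $u-R(M_u)\le\frac32\varepsilon$.
- If an epoch is interrupted, then $1+\alpha(M_{u'})>c(M)/\varepsilon$. Since $C_{u'}(M)\le\frac32c(M)$, (1) gives $u'-R(M_{u'})\le\frac32\varepsilon$.
- If $w(M)\ge1$, then $C_{u'}(M)\le0$, so $R(M_{u'})\ge u'$.
- If $u'-g'(M)<c(M)/10$, then $C_{u'}(M)\le\frac3{20}c(M)\le\frac12C_u(M)$. Hence $C_{u'}(M)\le C_u(M)-C_{u'}(M)$, and (1) and (13) give $u'-R(M_{u'})\le\varepsilon$.

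**Step III: the number and regret of stages.** The inequality $u-R^\star\le6\varepsilon$ holds initially and, by Step II, after every halving. Each stage without a witness lowers $u$ by $\varepsilon$ and keeps $u\ge R^\star$. There are thus at most seven stages for each value of $\varepsilon$.

During an epoch for $M$, the regret per round is at most
$$
u-R(M_{u'})\le\varepsilon+\frac{3c(M)}{2(1+\alpha(M_{u'}))}.
$$
The epoch lasts at most $\min\{Lc(M)/\varepsilon+1,\ L(1+\alpha(M_{u'}))\}$ rounds, so its regret is at most $4Lc(M)$. By Proposition 1, a stage has regret $\tilde O(\bar dN/\varepsilon)$.

**Step IV: summation.** The stage with $\varepsilon=1$ uses no rounds. All later stages have $\varepsilon>\frac12\sqrt{\bar dN/T}$, so their regrets sum to $\tilde O(\sqrt{\bar dNT})$. The final witness adds at most $3\varepsilon T\le3\sqrt{\bar dNT}$. Since $\sqrt{\bar d}=\min\{d^{3/2},\sqrt K\}$, the theorem follows. ∎

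### EC.2.7 Proof of Theorem 2

We adapt the constructions of Chen and Wang (2018) and Chen et al. (2026). Let all revenues equal 1, and put $\gamma=\frac1{10}\min\{1,\sqrt{dN/T}\}$. Draw $I_1,\dots,I_d$ independently and uniformly from $[N]$, and set
$$
\alpha_{ik}=\frac{1+\gamma\mathbf 1\{i=I_k\}}{2d}\quad(k\le d),\qquad\alpha_{ik}=0\quad(k>d).
$$
This matrix has rank at most $d$.

Let $U$ be the number of distinct values among the $I_k$. Then $\mathbb EU\ge N(1-e^{-d/N})\ge(1-1/e)d$. Some display fills the first $d$ positions and contains $U$ of the pairs $(I_k,k)$, and no display contains more. The function $x/(1+x)$ has slope at least $1/4$ on $[0,1]$. A display with $n$ of these pairs therefore has regret at least $\gamma(U-n)/(8d)$.

Fix $k\le d$ and condition on $I_l$ for all $l\ne k$. Let $\mathbb P_i$ be the law of the interaction when $I_k=i$, and let $\mathbb P_0$ be its law when column $k$ has no raised entry. Let $n_i$ count the rounds that display $(i,k)$.

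In such a round, product $i$ is bought under $\mathbb P_0$ with some probability $p\le1/(2d)$. The one-round Kullback–Leibler divergence is
$$
\ln(1+\gamma p)-p\ln(1+\gamma)\le\gamma^2/(4d).
$$
Other rounds contribute nothing, so $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\gamma^2\mathbb E_0[n_i]/(4d)$. Since $\sum_in_i\le T$, Pinsker's and Jensen's inequalities give
$$
\frac1N\sum_i\mathbb E_i[n_i]\le\frac TN+T\sqrt{\frac{\gamma^2T}{8dN}}\le0.54\,T.
$$
Summing over $k$, the regret averaged over the instances is at least
$$
\frac{\gamma T}8\Big(1-\frac1e-0.54\Big)\ge10^{-3}\min\{T,\sqrt{dNT}\}.\qquad∎
$$
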